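# Dorfman Testing Can Be Exactly Optimal under Test Errors: Lower Bounds for Adaptive Schemes with Individual Confirmation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the optimal Dorfman scheme of Aprahamian, Bish, and Bish can be improved by overlapping groups, repeated tests, and unlimited adaptivity. We assume a known prevalence rate $p$, independent test errors, and a sensitivity $Se$ and specificity $Sp$ that do not depend on group size. A competing scheme must make each positive classification through one designated individual test, and must incur no more expected false negatives than Dorfman testing. Within this class, we show that for every informative test with $Sp<1$, Dorfman testing exactly minimizes the expected number of tests on an interval of prevalence rates where grouping is strictly beneficial. No such interval exists for perfect tests. The interval we certify is short for accurate tests, but wide for weak ones. If $Se=Sp$ and $\sigma=Se+Sp-1$ is sufficiently small, then grouping is beneficial up to $p\approx\sigma/e$, and Dorfman testing is exactly optimal for all $p\ge\sigma/9$ and suboptimal for all $p\le\sigma/10$.

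**Keywords:** Group testing; Dorfman testing; imperfect tests; adaptive schemes; lower bounds

## 1 Introduction and Motivation

Laboratories that screen large populations often reduce costs by testing specimens in groups. In the scheme of Dorfman [3], disjoint groups are tested once, and each member of a positive-testing group is then classified by an individual test. Aprahamian, Bish, and Bish [2] determine the optimal Dorfman group size for imperfect tests, and use it as the benchmark of a regret-based robust model. They restrict attention to Dorfman testing for practical reasons, which leaves open how many tests the restriction costs.

With perfect tests, it costs something whenever Dorfman grouping is worthwhile. Sterrett [14] observed that once a positive member of a group is found, the untested members can be grouped again; see [10] for comparisons. Classical optimality results therefore concern other schemes. Individual testing is optimal for $p\ge(3-\sqrt5)/2$ [15], and pairwise testing is optimal among nested schemes just below that value [16].

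With imperfect tests, the literature evaluates particular families of schemes [4, 7, 11], determines asymptotic test counts under vanishing error [6, 13], and gives rate-distortion bounds [8]. We know of no earlier result that identifies an exactly optimal adaptive scheme, in a range where grouping is beneficial, at the false negative rate of Dorfman testing.

Our contribution is to show that test errors can make Dorfman testing itself exactly optimal. We consider all adaptive schemes that make each positive classification through one designated individual test and are at least as sensitive as Dorfman testing. For this class we obtain three results.

First, the threshold in [2] above which the optimal group size becomes infinite is, up to integrality, the cutoff for all schemes. Above it, no scheme improves on individually testing a random subset of the population. This preliminary result is an imperfect-test counterpart of a bound of Lock et al. [9, Lemma 3.1 and Theorem 3.2] on the number of subjects that an adaptive perfect test can clear.

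Second, whenever $Sp<1$, Dorfman testing is exactly optimal on an interval below the cutoff, which can be short. A bound on the value of each test cannot show this, since such a bound would let a scheme profit from the same subject repeatedly. We use a switching argument to show that regrouping subjects necessarily wastes some tests.

Third, for sufficiently weak tests with $Se=Sp$, we nearly determine the range of optimality. It includes about 70% of the prevalence rates at which grouping is beneficial.

Section 2 defines the decision problem. Sections 3 and 4 treat general and weak tests, respectively. Section 5 applies the results to the test studied in [2], and Section 6 concludes. Proofs are in the appendix.

## 2 The Notation, Assumptions, and the Decision Problem

There are $N$ subjects with independent statuses $X_i\sim\text{Bernoulli}(p)$, where $p\in(0,1)$ is known and $q=1-p$. A test is positive with probability $Se$ if its group contains a positive subject, and with probability $1-Sp$ otherwise. Errors are independent across tests, including repeated tests of one group. We assume $\sigma\equiv Se+Sp-1>0$.

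A *scheme* performs two kinds of tests, in any order, adaptively and possibly at random:

- A *screening test* is applied to an arbitrary group. Groups may overlap, be repeated, or have size one.
- A *deciding test* is an individual test, designated as such before it is read. Each subject receives at most one.

A subject is classified as positive if and only if it receives a deciding test with a positive outcome. The class thus includes hierarchical, array, and Sterrett-type schemes that end with an individual test. It excludes schemes that declare a subject positive by inference alone.

Let $T$ be the number of screening tests, with $\mathbb E[T]<\infty$, and let $R_i$ indicate that subject $i$ receives a deciding test. Define

$$C=\frac1N\Big(\mathbb E[T]+\sum_i\mathbb E[R_i]\Big),\qquad \theta=\frac1N\sum_i\mathbb E[R_i\mid X_i=1].$$

The per subject expected number of tests is $C$, and that of false negatives is $p(1-Se\,\theta)$. Dorfman testing has $\theta=Se$ for every group size. By [2, Eq. (1)], its optimal cost is

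$$D(p)=Se-v,\qquad v\equiv\sup_{n\in\mathbb Z^+}\{\sigma q^n-1/n\}\ge0 .$$

**Definition 1.** Dorfman testing is *optimal at $p$* if, for every $N$, every scheme with $\theta\ge Se$ has $C\ge D(p)$.

When $v>0$, the value $D(p)$ is attained whenever the optimal group size divides $N$. Some constraint on accuracy is necessary, because tests can always be saved by missing positive subjects; see also [11].

We define the *gain* of a scheme as $\Gamma=\sum_i(\mathbb E[R_i\mid X_i=1]-\mathbb E[R_i])$. Then $C=\theta-(\Gamma-\mathbb E[T])/N$, so Dorfman testing is optimal whenever every scheme satisfies

$$\Gamma-\mathbb E[T]\le Nv. \tag{1}$$

Finally, let

$$M\equiv\sigma\max_{n\in\mathbb Z^+}nq^n,\qquad \rho\equiv\sigma q/p .$$

The quantity $M$ is continuous and strictly decreasing in $p$. We let $p^*$ be the prevalence rate at which $M=1$, so that $v>0$ if and only if $p<p^*$. Relaxing integrality gives $p^*\le\underline p\equiv1-e^{-\sigma/e}$, which is the threshold of [2].

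## 3 The Problem with General Test Errors

We use a standard representation of test errors. Each screening test independently has one of three *modes*. With probability $\sigma$ it is *faithful* and reports the true status of its group. With probability $1-Sp$ it reports positive regardless, and with probability $1-Se$ it reports negative regardless. The scheme does not observe the modes.

A screening test *isolates* subject $i$ if $i$ is its only positive member. An isolation of $i$ is of

- *type 1* if it precedes any deciding test of $i$ and is the first isolation of $i$;
- *type 2* if it precedes any deciding test of $i$, is not the first, and no earlier isolation of $i$ was faithful;
- *type 3* otherwise.

For screening test $t$, let $B_t$ be the set of its members that have had no deciding test and have been in no faithful negative test. Let $m_t=|B_t|$. The test is *regular* if it has no positive member outside $B_t$, and every earlier faithful test that meets $B_t$ has a positive member outside $B_t$.

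Let $N_1$ and $N_2$ be the expected numbers of isolations of types 1 and 2, and let $N_3$ be the expected number of irregular tests. The first two lemmas bound the cost and the gain in these terms.

**Lemma 1.** *An isolating test is regular if and only if the isolation is of type 1 or 2. Moreover,*

$$\mathbb E[T]\ge N_3+\mathbb E\Big[\sum_{t\text{ of type 1 or 2}}\frac1{m_t\,p\,q^{m_t-1}}\Big].$$

Set $\delta=0$ if $Sp=1$. Otherwise, reading division by zero as $\infty$, set

$$\delta=\min\Big\{\frac14,\ \frac{\sigma}{12(1-Sp)},\ \frac{1-Sp}{4(1-Se)}\Big\}>0 .$$

**Lemma 2.** *Every scheme satisfies $\Gamma\le\rho\,[N_1+(1-\delta)N_2+N_3/3]$.*

**Theorem 1.** *Every scheme satisfies $\Gamma\le M\,\mathbb E[T]$. In particular, if $p\ge p^*$, then $C\ge\theta$ for every scheme, and Dorfman testing is optimal with $D(p)=Se$.*

**Remark 1.** Lemma 3 of [2] shows that, when $Se<1$, large groups use fewer tests than individual testing at every prevalence rate. For $p\ge p^*$, the same saving and sensitivity are obtained by giving deciding tests to a random fraction $Se$ of the subjects, with no screening. By Theorem 1, no scheme does better.

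Below $p^*$, first isolations are profitable. Dorfman testing fails to isolate a positive subject who shares a group with another positive, so a scheme may try to regroup such subjects. When $Sp<1$, however, the deciding tests cannot reliably distinguish them from subjects who were already isolated. To quantify this, let

$$r=\frac{p\,Se}{q(1-Sp)},\qquad Q(n)=(1+nr)(1+r)^{n-2}.$$

**Lemma 3.** *Let $Sp<1$ and $n\ge2$. Consider the pairs $(s,i)$ such that test $s$ is regular, $m_s\le n$, $i\in B_s$, and $i$ has a type 1 isolation after test $s$. Their expected number is at most $(Q(n)-1)(N_2+N_3)$.*

Thus every successful regrouping is accompanied, on average, by a fixed amount of wasted testing. Near the cutoff, the waste outweighs the benefit.

**Theorem 2.** *Let $Sp<1$ and $p<p^*$, and let $\bar n$ be the largest integer with $\sigma\bar nq^{\bar n}>1$. If*

$$\Big(1-\frac1M\Big)\big(Q(\bar n)+\bar n\big)\le\min\Big\{\delta,\ \frac1\rho-\frac13\Big\}, \tag{2}$$

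*then (1) holds for every scheme, and Dorfman testing is optimal at $p$. For each such test, there is $p_1<p^*$ such that (2) holds for all $p\in[p_1,p^*)$.*

**Remark 2.** The conclusion fails at every $p<p^*$ when $Se=Sp=1$. Take two groups of the optimal size $n$. With positive probability, the first member tested individually is positive in both. The other $2n-2$ members then have their prior distribution, and regrouping $n$ of them, as in [14], saves $nv>0$ expected tests.

**Remark 3.** Theorems 1 and 2 extend to the weighted objective $w_{FP}\mathbb E[FP]+w_TC$ of [2, Model (10)], for $w_T>0$. The per subject expected number of false positives is $(1-Sp)(q\theta-\Gamma/N)$. It therefore suffices to bound $\kappa\Gamma-\mathbb E[T]$, where $\kappa=1+w_{FP}(1-Sp)/w_T$. The same proofs apply, with $\kappa\sigma$ in place of $\sigma$ in the definitions of $v$, $M$, $\rho$, and $\bar n$.

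## 4 The Problem with Weak Tests

We now let $Se=Sp=(1+\sigma)/2$ and consider small $\sigma$, for which $p^*\sim\sigma/e$. In this regime, the evidence on a subject behaves like a random walk. A group of size $n$ produces a step of size $u=q^n$, and costs each member $1/n=\sigma c(u)$, where

$$c(u)=\frac{\lambda}{\ln(1/u)},\qquad \lambda=\frac{\ln(1/q)}\sigma .$$

Stopping at position $z$ earns $|z|$, in units of $\sigma$. Dorfman testing takes one step, with value $V(\lambda)=\sup_{0<u<1}\{u-c(u)\}$. The next lemma shows that further steps are wasteful when $\lambda\ge1/9$.

**Lemma 4.** *For each $\lambda\in[1/9,1/e]$ there is an even function $\psi$, with $\psi(z)\ge|z|$ and $\psi(0)=V(\lambda)$, such that*

$$\Delta(z,u)\equiv c(u)+\psi(z)-\tfrac12[\psi(z+u)+\psi(z-u)]\ge0$$

*for all $z\in\mathbb R$ and $u\in(0,1)$. For each $u_0\in(0,1)$ there is $\eta>0$, independent of $\lambda$, such that $\Delta(z,u)\ge\eta$ whenever $u\ge u_0$ and $|z|\ge u_0/2$.*

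The random walk is only an approximation, since overlapping groups make the subjects dependent. We show that its error is proportional to the extent to which a scheme departs from Dorfman testing. The strict loss $\eta$ then absorbs the error, and the resulting bound is exact.

**Theorem 3.** *There is an absolute constant $\sigma_0>0$ such that, if $Se=Sp$ and $\sigma\le\sigma_0$, then:*

*(i) Dorfman testing is optimal at every $p\ge\sigma/9$.*

*(ii) Dorfman testing is not optimal at any $p\le\sigma/10$.*

Part (ii) uses a retesting scheme of the kind studied by Graff and Roeloffs [4]. Each group of size $n$ is tested in pairs of tests until the two outcomes of a pair agree. If they are positive, all members receive deciding tests. This is more sensitive than Dorfman testing, so we apply it to each group with probability $(1+\sigma^2)/(1+\sigma)$ and skip the group otherwise. The resulting *paired scheme* has

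$$\theta=Se,\qquad C=Se-\frac{2\sigma q^n-4/n}{1+\sigma}. \tag{3}$$

**Remark 4.** If a scheme never uses the outcomes of deciding tests to choose further tests, then $C$ and $\theta$ do not depend on the accuracy of the deciding tests. For such schemes, Theorem 3 also covers a weak screening assay followed by a gold standard test of equal cost.

**Remark 5.** Suppose that Dorfman testing is optimal throughout an uncertainty set $[a,b]$. The regret of [2], measured against the best Dorfman scheme for the true $p$, then equals the regret against the best of all schemes with $\theta\ge Se$. Hence the robust group size of [2] is unchanged under this stronger benchmark.

## 5 Case Study

The West Nile virus study in [2] uses $Se=Sp=0.95$, for which $p^*\approx0.2819$. Here the interval certified by (2) has length only about $10^{-4}$, so Theorem 2 is a qualitative statement for so accurate a test. A much longer interval is available against schemes whose screening groups are fixed in advance, such as arrays. The proof adapts the correlation argument used for perfect tests in [1, 12].

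**Proposition 1.** *Let $\hat n$ maximize $nq^n$ over $\mathbb Z^+$. If $M(1-\sigma q^{\hat n-1})\le1$, then (1) holds for every scheme whose screening tests are fixed in advance.*

For $Se=Sp=0.95$, this condition holds for all $p\ge0.18$.

At low prevalence rates, improvement is possible. At the average rate $p=0.1\%$ used in [2], the best Dorfman scheme has $n=34$ and uses $0.1095$ tests per subject. The paired scheme with $n=48$ uses $0.0909$ at the same false negative rate. If no group is skipped, it uses $0.0954$ and has fewer false negatives.

## 6 Conclusions

Among equally sensitive adaptive schemes that classify positives through one designated individual test, the deterministic solution of [2] is sometimes impossible to improve. This holds just below the cutoff for every test with imperfect specificity. For sufficiently weak symmetric tests, it holds over most of the range in which grouping is beneficial.

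Several questions remain open. We have not computed $\sigma_0$, and the value implicit in our proof is very small. We do not determine the full range of optimality for a given accurate test, and the case $Sp=1$, $Se<1$ is unsettled below $p^*$. It would also be useful to allow dilution, or positive classifications made by inference.

## A Mathematical Proofs

All our bounds are linear in expectations, so it suffices to prove them for deterministic schemes. We draw in advance, given $X_i$, the outcome $O_i$ that a deciding test of $i$ would have. For a fixed subject $i$, subscripts 0 and 1 on $\mathbb P$ and $\mathbb E$ denote conditioning on $X_i$. Subject $i$ then contributes $q(\mathbb E_1R_i-\mathbb E_0R_i)$ to $\Gamma$.

**Proof of Lemma 1.** Suppose that test $t$ isolates $i$. If $i$ has had a deciding test, then $i\notin B_t$ and the test is irregular. Otherwise $i\in B_t$, since a positive subject is in no faithful negative test. Every earlier faithful test that meets $B_t$ contains a positive subject. Such a test has none outside $B_t$ exactly when it isolates $i$. This proves the first claim.

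Now condition on the outcomes and modes before test $t$, and on the statuses outside $B_t$. These determine whether $t$ is regular. If it is, the likelihood of this history does not depend on the statuses in $B_t$, so these remain independent Bernoulli($p$). Each member of $B_t$ is then isolated with probability $pq^{m_t-1}$. The expectation in the lemma therefore equals the expected number of regular tests with $m_t\ge1$. ∎

**Proof of Lemma 2.** Fix $i$ and condition on all other statuses. Follow the scheme until it selects the deciding test of $i$ or ends. Under $\mathbb P_1$, let $k_+$ and $k_-$ count the positive and negative outcomes of the isolations of $i$ so far, and let

$$w=\Big(\frac{1-Sp}{Se}\Big)^{k_+},\qquad \ell=w\Big(\frac{Sp}{1-Se}\Big)^{k_-}.$$

A factor with exponent zero equals 1, and $k_-=0$ if $Se=1$. The likelihood ratio of $X_i=0$ to $X_i=1$ is $\ell$, so $\mathbb E_1R_i-\mathbb E_0R_i\le\mathbb E_1(1-\ell)^+$ at the stopping time. Since $w\le\min\{\ell,1\}$,

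$$(1-\ell)^+\le\phi\equiv\tfrac34(1-w)+\tfrac14(1-\ell)^+ .$$

Initially $\phi=0$. At an isolation, the expected increase of $1-w$ is $\sigma w$. The expected increase of $(1-\ell)^+$ is $(Sp\,\ell-1+Se)^+$ if $\ell\le1$, and $(Se-(1-Sp)\ell)^+$ if $\ell\ge1$. Both are at most $\sigma$, so the first isolation increases $\phi$ by at most $\sigma$ in expectation.

We claim that each later isolation increases $\phi$, in expectation, by at most

$$\sigma\big[(1-\delta)w+\tfrac13(1-w)\big]. \tag{4}$$

*Case I: $k_+\ge1$.* The increase is at most $\sigma[w+(1-w)/4]$. Since $w\le(1-Sp)/Se$, we have $\delta w\le(1-w)/12$, and (4) follows.

*Case II: $k_+=0<k_-$.* Here $w=1$ and $\ell\ge Sp/(1-Se)$. Hence

$$(Se-(1-Sp)\ell)^+\le\sigma\Big(1-\frac{1-Sp}{1-Se}\Big)^+\le\sigma(1-4\delta),$$

and (4) again follows.

Given the statuses and outcomes, $w$ is the probability that no earlier isolation of $i$ was faithful. The expected final value of $\phi$ is therefore at most $\sigma$ times the expected number of isolations of $i$, with types 1, 2, and 3 weighted by $1$, $1-\delta$, and $1/3$. Multiply by $q=(q/p)\,\mathbb P(X_i=1)$ and sum over $i$. Type 3 isolations are irregular by Lemma 1, which completes the proof. ∎

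**Proof of Theorem 1.** For $n=\lfloor1/p\rfloor$ we have $npq^{n-1}\ge(n/(n+1))^n\ge1/e$, and hence $\rho\le eM$. Also, $\rho\le M/(mpq^{m-1})$ for all $m\ge1$. Lemmas 1 and 2 now give $\Gamma\le M\,\mathbb E[T]$. If $p\ge p^*$, then $M\le1$ and $v=0$, so (1) holds. ∎

**Proof of Lemma 3.** Fix $s$ and condition as in the proof of Lemma 1. Suppose that $s$ is regular, with $B=B_s$ of size $m\le n$. Condition further on all $O_j$, and on the modes of tests $s,s+1,\dots$. The statuses in $B$ are still independent, and each has odds at most $r$ of being positive.

Define a *reference continuation* of the scheme as follows. Test $s$ is treated as containing a positive subject, later screening tests treat every member of $B$ as negative, and deciding tests return the $O_j$. This continuation is determined by the conditioning. Let $A$ be the set of members of $B$ that appear in some later reference screening test with no positive member outside $B$.

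Suppose that $B$ contains a positive subject. The true and reference continuations then agree until they select a screening group whose set of positives is nonempty and contained in $B$. Such a group is selected if and only if $A$ contains a positive subject. This has two consequences.

(a) If a member of $B$ has a type 1 isolation after $s$, then $A$ contains a positive subject. Moreover, $B$ contains at least two positives, since otherwise test $s$ would have isolated that member.

(b) Let $E_j$ be the event that $j$ is the only positive in $B$. If $j\in A$ and $E_j$ occurs, then $j$ is isolated at $s$ and again later.

Let $Y$ be the number of positives in $B$. By (a), the conditional expected number of pairs $(s,i)$ is at most

$$\sum_{j\in A}\mathbb E\big[X_jY\mathbf 1\{Y\ge2\}\big]\le\sum_{j\in A}\mathbb P(E_j)\sum_{k\ge1}\binom{m-1}{k}(k+1)r^k\le(Q(n)-1)\sum_{j\in A}\mathbb P(E_j).$$

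By (b), the last sum is at most the probability that test $s$ isolates a subject who is isolated again later. Map each such $s$ to the next isolation of that subject. This map is injective, and its values are isolations of type 2 or 3. Summing over $s$ completes the proof. ∎

**Proof of Theorem 2.** Let $\gamma(m)=\rho-1/(mpq^{m-1})$ and $\varepsilon=\rho(1-1/M)$, so that $\gamma(m)\le\varepsilon$. By Lemmas 1 and 2,

$$\Gamma-\mathbb E[T]\le\mathbb E\Big[\sum_{t\text{ of type 1}}\gamma(m_t)\Big]-(\rho\delta-\varepsilon)N_2-(1-\rho/3)N_3 .$$

Call test $t$ *profitable* if $\sigma m_tq^{m_t}>1$. Only profitable tests contribute positively to the sum, and they have $m_t\le\bar n$. Let $s_i$ be the first profitable test with $i\in B_{s_i}$, if one exists.

Given the history before $s_i$, a type 1 isolation of $i$ at $s_i$ has probability at most $pq^{m-1}$, where $m=m_{s_i}$. Its expected contribution is at most $pq^{m-1}\gamma(m)=\sigma q^m-1/m\le v$.

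Every other positive contribution is at most $\varepsilon$, and comes from a type 1 isolation of some $i$ after $s_i$. The expected number of these with $s_i$ irregular is at most $\bar nN_3$. Lemma 3 bounds the expected number with $s_i$ regular. Therefore

$$\Gamma-\mathbb E[T]\le Nv-\big(\rho\delta-\varepsilon Q(\bar n)\big)N_2-\big(1-\rho/3-\varepsilon(Q(\bar n)+\bar n)\big)N_3,$$

and (2) implies (1).

As $p\uparrow p^*$, we have $M\to1$, while $\bar n$ and $r$ stay bounded. The left side of (2) thus tends to zero. The right side stays bounded away from zero, because $\delta>0$ and $1/\rho\ge1/(eM)\to1/e>1/3$. ∎

**Proof of Lemma 4.** For $h\in[0,1]$, let $g(h)=\sup_u\{hu-c(u)\}$, so that $g(1)=V(\lambda)$. If $h<e\lambda$, then $hu<c(u)$ for all $u$, and $g(h)=0$. Otherwise, let $y\in(0,1]$ solve $y^2e^{-y}=\lambda/h$. Substituting $u=e^{-y}$ gives

$$g(h)=\frac{\lambda(1-y)}{y^2},\qquad g'(h)=e^{-y},\qquad g''(h)=\frac{y^3e^{-2y}}{\lambda(2-y)},\qquad \frac{\partial\ln g}{\partial\ln\lambda}=-\frac y{1-y},$$

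where the derivatives are taken for $h>e\lambda$. Since $y$ decreases in $h$, the function $g''$ is decreasing on this range. For the same reason,

$$g(h)/g(1)\ \text{ is non-increasing in }\lambda\in(0,1/e). \tag{5}$$

*Step 1: A majorant of $g$.* We find $\alpha,\beta\ge0$, continuous in $\lambda$, such that $\bar g(h)=\alpha(h-1/3)^++\beta h^2$ satisfies

$$\bar g(1)=g(1),\qquad \bar g(h)>g(h)\ \text{ for } e\lambda\le h<1. \tag{6}$$

First let $\lambda=1/9$. The root $y_1$ for $h=1$ lies in $(0.408,0.41)$. Take

$$\alpha=e^{-y_1}(3-6y_1),\qquad \beta=e^{-y_1}(3y_1-1)>0.148 .$$

Then $f=\bar g-g$ satisfies $f(1)=f'(1)=0$. At $h=1/3$ the root exceeds $0.9$, so $g(1/3)<0.014<\beta/9$, and $f(1/3)>0$. On $(1/3,1)$ the function $f''$ is increasing. Hence so is

$$\frac{f(h)}{(1-h)^2}=\int_0^1(1-t)f''(1-t(1-h))\,dt,$$

and $f>0$ on $[1/3,1)$. On $[e/9,1/3]$ we have $y>1/2$, so $g(h)/h^2=(1-y)y^2e^{-2y}/\lambda$ is increasing in $h$. It is therefore below $\beta$. This proves (6) for $\lambda=1/9$. For larger $\lambda$, multiply $\alpha$ and $\beta$ by $V(\lambda)/V(1/9)$ and use (5).

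*Step 2: The function $\psi$.* Define

$$K(x)=\alpha\big(1-\max\{|x|,\tfrac13\}\big)+\beta(1-x^2),\qquad \psi(z)=\max_{|x|\le1}\{xz+K(x)\}.$$

Then $\psi$ is even, $\psi(z)\ge|z|$, and $\psi(0)=K(0)=V(\lambda)$. For $h\ge0$ and $|x|+h\le1$,

$$K(x)-\frac{K(x+h)+K(x-h)}2=\beta h^2+\frac\alpha2\Big[(h-|x-\tfrac13|)^++(h-|x+\tfrac13|)^+\Big]\ge\bar g(h).$$

Indeed, if $|x|\le1/3$, the two terms in brackets sum to at least $2h-2/3$. If $1/3\le|x|\le1-h$, one of them alone is at least $2h-2/3$.

Let $x\pm h$ be maximizers in the definition of $\psi(z\pm u)$, so that $h\ge0$. Then

$$\Delta(z,u)\ge[\psi(z)-xz-K(x)]+[\bar g(h)+c(u)-hu].$$

Both brackets are nonnegative. By (6), the second vanishes only if $h=1$, which forces $x=0$. The first then vanishes only if $z=0$, because $K'(0)=0$. Thus $\Delta>0$ for $z\ne0$.

Finally, $\Delta$ is continuous in $(\lambda,z,u)$. Since $\psi$ is 1-Lipschitz, $\Delta\ge c(u)-1$, which tends to infinity as $u\to1$. Since $K$ has Lipschitz constant $\alpha+2\beta<1$, we have $\psi(z)=|z|$ for $|z|\ge1$, and so $\Delta=c(u)$ for $|z|\ge2$. Compactness now gives $\eta$. ∎

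**Proof of Theorem 3(i).** By Theorem 1, we may assume $\sigma/9\le p<p^*$. Then $\lambda\in[1/9,1/e]$ and $p\le\sigma$. Apply Lemma 4 with $u_0=e^{-41}$, and decrease $\eta$ if necessary so that $\eta\le1/1440$. Fix an integer $d\ge480/\eta$. Constants in $O(\cdot)$ depend only on $d$, and $\sigma$ is sufficiently small in terms of $d$. Let $\Lambda=(1+\sigma)/(1-\sigma)$.

Give each screening test $t$ an independent fair sign $\xi_t$. Its outcome $\zeta_t\in\{\pm1\}$ is the true status of the group if the test is faithful, and is $\xi_t$ otherwise.

In this proof we redefine $B_t$ and $m_t$, recursively, as follows.

- A subject is *live* if it has had no deciding test, has been a live member of fewer than $d$ small tests, and has been in no faithful negative large test.
- The set $B_t$ consists of the live members of test $t$. We write $m_t=|B_t|$ and $u_t=q^{m_t}$.
- Test $t$ is *small* if $1\le m_t\le40/p$, in which case $u_t\ge u_0$. It is *large* if $m_t>40/p$.
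- Test $t$ is *good* if it is small and has no positive member outside $B_t$. All other screening tests are *bad*.

Let $I_t$ indicate that $t$ is good, and let $Z_t$ indicate that $B_t$ has no positive member. Let $k_i\le d$ be the number of small tests in which $i$ is live. Write $T_b$ for the expected number of bad tests, and let $J=\sum_i\mathbb P(k_i\ge2)$.

The *record* consists of all outcomes, together with which large tests were faithful. It determines who is live. Every large test that has contained a currently live subject was either unfaithful or faithful and positive. This gives the following property.

(L) Changing a live subject from negative to positive multiplies the likelihood of the current record by at least $\Lambda^{-d}$. The factor is at least 1 if the subject has been in no small test.

Hence each live subject is positive with probability at least $p/2$, given the record and the other statuses. By splitting $B_t$ into halves, we see that a large test has at most one positive member with conditional probability at most $2(1-p/2)^{\lfloor m_t/2\rfloor}\le2e^{-9}$. Let $H_i$ be the event that a faithful large test isolates $i$ while $i$ is live. Then

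$$\sum_i\mathbb P_1(H_i)\le2e^{-9}(\sigma/p)T_b\le T_b/100. \tag{7}$$

*Step 1: Linearizing the gain.* Fix $i$ and condition on the other statuses. Index the small tests in which $i$ is live by $j=1,\dots,k_i$. Let $W_j$ indicate that the $j$th has no positive member other than possibly $i$. Stop at the first of the following events:

(a) the deciding test of $i$ is selected, or the scheme ends;

(b) the $d$th small test of $i$ is completed;

(c) a large test containing $i$ and no other positive is found to be faithful, before its outcome is read.

The stopped record $\mathcal F$ has likelihood ratio $L=\prod_j\Lambda^{\zeta_jW_j}$ for $X_i=1$ against $X_i=0$, where the product is over the tests completed so far. Under $\mathbb P_0$, these are all $k_i$ tests. We have

$$\mathbb E_1R_i-\mathbb E_0R_i=\mathbb E_0[R_i(L-1)]+\mathbb E_1\big[\mathbb E_1(R_i\mid\mathcal F)-\mathbb E_0(R_i\mid\mathcal F)\big].$$

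The inner difference is zero in case (a), and at most 1 in case (c). In case (b), let $\nu$ be the expected number of later isolations of $i$, given $\mathcal F$ and $X_i=1$. Consider the later outcomes, up to the selection of the deciding test of $i$. By the chain rule, their relative entropy under the two hypotheses is at most $\nu\sigma\ln\Lambda\le3\nu\sigma^2$. Pinsker's inequality bounds the inner difference by $2\sigma\sqrt\nu\le\sigma(40+\nu/40)$.

These later isolations are bad tests, and $q\,\mathbb P_1(\text{case (b)})\le2\,\mathbb P(k_i=d)$. Using (7) and $\sigma/p\le9$, we obtain

$$\Gamma\le q\sum_i\mathbb E_0[R_i(L-1)]+80\sigma\sum_i\mathbb P(k_i=d)+T_b/4. \tag{8}$$

The same change of measure gives

$$J^+\equiv\sum_i\mathbb P(X_i=1,k_i\ge2)\le p\sum_i\big[\Lambda^d\,\mathbb P_0(k_i\ge2)+\mathbb P_1(H_i)\big]=O(\sigma)(J+T_b). \tag{9}$$

Let $L_1$ be the first factor of $L$. If $k_i=0$, we set $L_1=1$ and all other quantities with index 1 to zero. When $k_i\le1$, we have $R_i(L-1)\le(L_1-1)^+$. When $k_i\ge2$,

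$$R_i(L-1)=(L_1-1)^++\sigma\sum_jF_{ij}W_j+O(\sigma^2),\qquad F_{ij}=2R_i\zeta_j-2\zeta_1^+\mathbf 1\{j=1\}.$$

Also $\mathbb E_0(L_1-1)^+=\sigma\,\mathbb E_0W_1$, and $(1-X_i)W_j=I_jZ_j$. Therefore

$$q\sum_i\mathbb E_0[R_i(L-1)]\le\sigma\sum_i\mathbb E\Big[I_1Z_1+\mathbf 1\{k_i\ge2\}\sum_jF_{ij}I_jZ_j\Big]+O(\sigma^2)J. \tag{10}$$

*Step 2: Replacing $Z$ by $u$.* We show that (10) remains valid with each $Z_j$ replaced by $u_j$, after adding $O(\sigma^2)J+O(\sigma)T_b$ to its right side.

Consider first the terms $I_1Z_1$. For a small test $s$, let $n_s$ count the members of $B_s$ that were in an earlier small test. Condition on the preceding record and on the statuses outside $B_s$. By (L),

$$\mathbb P(Z_s=1\mid\cdot)\le u_s(q+p\Lambda^{-d})^{-n_s}\le u_s+O(\sigma^2)n_s .$$

The total coefficient of $Z_s$ in these terms is determined by the conditioning, and lies in $[0,\sigma m_s]\subset[0,360]$. Since $\mathbb E\sum_sn_s\le dJ$, the error is $O(\sigma^2)J$.

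The remaining terms have the form $\sigma\,\mathbb E\sum_sI_s\Phi_sZ_s$, with $s$ ranging over small tests. Here $\Phi_s$ is a function of the complete record, and

$$|\Phi_s|\le2m_s=O(1/\sigma),\qquad \mathbb E\sum_s|\Phi_s|\le2dJ .$$

Say that a small test $s$ *leaks* if some faithful test, either large or later than $s$, has a nonempty set of positives contained in $B_s$. We claim that, under the same conditioning and for good $s$,

$$\big|\mathbb E[\Phi_s(Z_s-u_s)\mid\cdot]\big|\le O(\sigma)\,\mathbb E[|\Phi_s|\mid\cdot]+O(1/\sigma)\,\mathbb P(s\text{ leaks}\mid\cdot). \tag{11}$$

Suppose that some earlier faithful large test meets $B_s$ and has no positive outside $B_s$. That test was positive, so $s$ leaks with certainty and (11) holds.

Otherwise, condition further on $\zeta_s$, on all $O_j$, and on the faithfulness and signs of all later tests. Relative to the all-negative configuration of $B_s$, a configuration with $k$ positives has likelihood between $\Lambda^{-(d+1)k}$ and $\Lambda^{(d+1)k}$. The conditional probability that $Z_s=1$ thus lies between the two values $(1+\Lambda^{\pm(d+1)}p/q)^{-m_s}$. It therefore equals $u_s+O(\sigma)$.

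Let $\Phi'$ be the value that $\Phi_s$ takes when $B_s$ is all negative. This is a constant under the conditioning, so the conditional mean of $\Phi'(Z_s-u_s)$ is $O(\sigma)|\Phi'|$. If $s$ does not leak, then making $B_s$ all negative changes no later outcome, and so $\Phi_s=\Phi'$. Since both are $O(1/\sigma)$, (11) follows.

It remains to count leaks. A positive subject is live in at most $d$ small tests, so one test causes at most $d$ leaks. A test that causes a leak is either bad, or is good and contains a positive subject that was live in an earlier small test. The expected number of tests of these two kinds is at most $T_b+dJ^+$. Each is faithful with probability $\sigma$, independently of its kind. By (9), the expected number of leaks is at most

$$d\sigma(T_b+dJ^+)=O(\sigma)T_b+O(\sigma^2)J .$$

Multiplying (11) by $\sigma$, taking expectations, and summing over $s$ completes this step.

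*Step 3: Passing to the random walk.* Given all statuses and the complete record, a small test has $\zeta_t\ne\xi_t$ with probability at most $\sigma$. We may thus replace $\zeta$ by $\xi$ in $F_{ij}$, at a further cost of $O(\sigma^2)J$.

For subject $i$, let $z_j=\sum_{l\le j}\xi_lI_lu_l$. Each sign is independent of the statuses and of everything that precedes its test. Hence $\mathbb E z_{k_i}=0$ and $\mathbb E[I_1u_1]=\mathbb E[2z_1^+]$. After the replacements, the expectation on the right of (10) equals

$$\mathbb E\big[2z_1^++\mathbf 1\{k_i\ge2\}(2R_iz_{k_i}-2z_1^+)\big]\le\mathbb E[2z_{k_i}^+]=\mathbb E|z_{k_i}| .$$

Charge subject $i$ the amount $\sigma c_j$ for its $j$th small test, where $c_j=c(u_j)$ if the test is good and $c_j=\eta$ if it is bad. The charges for a good test sum to 1. Those for a bad test sum to at most $360\eta\le1/4$. The uncharged part of $\mathbb E[T]$ is thus at least $3T_b/4$, which absorbs $T_b/4+O(\sigma)T_b$. Together with (8), this gives

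$$\Gamma-\mathbb E[T]\le\sigma\sum_i\mathbb E\Big[|z_{k_i}|-\sum_jc_j+80\cdot\mathbf 1\{k_i=d\}+O(\sigma)\mathbf 1\{k_i\ge2\}\Big]. \tag{12}$$

*Step 4: Absorbing the errors.* Let $\Delta_j=\Delta(z_{j-1},u_j)$ for a good test and $\Delta_j=\eta$ for a bad one. Writing $V=V(\lambda)$ and telescoping $\psi$, we have

$$\mathbb E\Big[|z_{k_i}|-\sum_jc_j\Big]=\mathbb E[V-S],\qquad S\equiv\psi(z_{k_i})-|z_{k_i}|+\sum_j\Delta_j .$$

Rounding a real group size upward reduces $q^n$ by at most $p$, so $V\le v/\sigma+p$. There are three cases.

*Case I: $k_i=0$, or $k_i=1$ with a bad test.* Then $V-S\le0\le v/\sigma$.

*Case II: $k_i=1$ with a good test.* Then $V-S=u_1-c(u_1)\le v/\sigma$, since the test has an integer number of live members.

*Case III: $k_i\ge2$.* A step of size at least $u_0$ cannot both start and end in $(-u_0/2,u_0/2)$. So of any two consecutive $\Delta_j$, one is at least $\eta$. Hence

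$$S\ge\eta\lfloor k_i/2\rfloor\ge\eta k_i/3\ge80\cdot\mathbf 1\{k_i=d\}+\eta/3 .$$

For small $\sigma$, the term $\eta/3$ exceeds $p+O(\sigma)$.

Every expectation in (12) is therefore at most $v/\sigma$, which proves (1). ∎

**Proof of Theorem 3(ii).** The two outcomes of a pair agree with probability $(1+\sigma^2)/2$. A group that is not skipped thus uses $4/(1+\sigma^2)$ screening tests on average. The agreed outcome is correct with probability $(1+\sigma)^2/(2(1+\sigma^2))$. These two facts give (3).

Choosing the best real $n$ and rounding upward,

$$\sup_{n\in\mathbb Z^+}\{2\sigma q^n-4/n\}\ge\sigma\,(2V(2\lambda)-2p),\qquad\text{whereas}\qquad v\le\sigma V(\lambda).$$

At $\lambda=1/10$, the root of $y^2e^{-y}=\lambda$ lies in $(0.38,0.39)$. Hence $V(1/10)=e^{-y}(1-y)\in(0.41,0.424)$. Taking $u=e^{-0.6}$ gives $2V(1/5)>0.43$.

By (5), the ratio $V(2\lambda)/V(\lambda)=2g(1/2)/g(1)$ is non-increasing in $\lambda$. Also, $p\le\sigma/10$ implies $\lambda\le1/10+O(\sigma)$. By continuity, for small $\sigma$ and all such $p$, we have $2V(2\lambda)\ge1.01\,V(\lambda)$ and $V(\lambda)\ge0.4$. It follows that $2V(2\lambda)-2p>(1+\sigma)V(\lambda)$ for small $\sigma$. By (3), the paired scheme then has $C<D(p)$. ∎

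**Proof of Proposition 1.** Couple the runs with $X_i=0$ and $X_i=1$, using the same modes, other statuses, and other deciding outcomes. The value of $R_i$ can differ only if some faithful test contains $i$ and no other positive subject.

Harris's inequality [5] states that increasing functions of independent variables are positively correlated. It bounds the probability of this event by $1-\prod_{t\ni i}(1-\sigma q^{n_t-1})$, where $n_t$ is the size of group $t$. Sharing the cost of each test equally among its members gives

$$\Gamma-\mathbb E[T]\le\sum_i\Big[q-q\prod_{t\ni i}(1-\sigma q^{n_t-1})-\sum_{t\ni i}\frac1{n_t}\Big].$$

Fix one bracket, and view it as a function of a list of sizes. Including a size $n$ adds $(P\sigma nq^n-1)/n$, where $P$ is the product over the other sizes. If this amount is nonpositive, delete the size. If it is positive and $n>\hat n$, replace $n$ by $\hat n$. Neither operation decreases the bracket, so we may assume that all sizes are at most $\hat n$.

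While two or more sizes remain, $P\le1-\sigma q^{\hat n-1}\le1/M$, and another size can be deleted. With at most one size remaining, the bracket is $0$ or $\sigma q^n-1/n$, and so is at most $v$. ∎
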